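\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Probe}{\operatorname{Probe}}

\begin{document}

\title{A Short Proof of Constant-Factor Distributed\\
Link Scheduling with SINR Constraints\\ and Carrier Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum link scheduling asks for a largest subset of $m$ wireless links
that can transmit together under SINR constraints. For uniform power,
Pei and Vullikanti showed that a synchronous network with carrier
sensing can find a constant-factor approximation, with high probability,
in $O(g(L)\log^k m)$ slots. Here $g(L)$ is the number of length classes,
and $k\in\{1,2,3\}$ depends on whether the radios are full duplex and on
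whether they can vary their power.

We give a short, self-contained proof of this theorem. As in their
model, senders know their length classes and a polynomial estimate of
$m$, they choose their own sensing thresholds, and every link has a
constant margin over the noise. The algorithm is a known backoff rule,
run on one length class at a time. A single potential function for the
whole network replaces the ruling construction, the packing arguments
and the dominating set protocol of the original proof. With one fixed
power level, the algorithm takes $O(g(L)\log m)$ slots in full duplex
mode and $O(g(L)\log^2 m)$ slots in half duplex mode. This covers all
four cases of the theorem and improves two of them by a factor of
$\log m$. The proof is valid in every metric space.
\end{abstract}

%=====================================================================
\section{Introduction}

In the \emph{maximum link scheduling} problem we are given a set $L$ of
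$m$ wireless links, and we want as many of them as possible to succeed
in the same slot. Under the SINR model, a link succeeds when its signal
is large enough compared with the noise plus the summed signals of all
other senders. We study the version \textsc{MaxLSP}$^{\mathrm U}$, in
which all links send data at the same power.

Pei and Vullikanti~\cite{PV} proved that the senders can solve this
problem to within a constant factor by carrier sensing. Their main
result (Theorems VI.1 and VII.1 of~\cite{PV}) consists of the four time
bounds in Table~\ref{tab:bounds}. The purpose of this paper is to prove
that result more simply.

\begin{table}[htbp]
\centering
\caption{Slots used for an $O(1)$-approximation with high probability,
where $g=g(L)$.}\label{tab:bounds}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Scheduling power & Duplex & \cite{PV} & This paper\\ \hline
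non-adaptive & half & $O(g\log^3 m)$ & $O(g\log^2 m)$\\
non-adaptive & full & $O(g\log^2 m)$ & $O(g\log m)$\\
adaptive & half & $O(g\log^2 m)$ & $O(g\log^2 m)$\\
adaptive & full & $O(g\log m)$ & $O(g\log m)$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}

All results are in the synchronous carrier sensing model of~\cite{PV},
whose assumptions are listed in Section~\ref{sec:model}.

(1) \emph{One algorithm for the four cases.}
Theorem~\ref{thm:main} gives the last column of Table~\ref{tab:bounds}
using a single power level. The bounds that \cite{PV} obtains with
adaptive power therefore hold without it.

(2) \emph{A global analysis of backoff.}
Links bid for a place in the schedule. A link halves its bidding
probability when the channel is busy and doubles it when the channel is
idle. We control the bids of all links in all rounds with one potential
function (Lemma~\ref{lem:bids}), and the high probability guarantee
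comes from one application of Markov's inequality. This is the new step
of the proof.

(3) \emph{No packing.}
The only geometric fact used is the triangle inequality. The theorem
thus extends from the plane with path-loss exponent $\alpha>2$ to any
metric space and any $\alpha>0$.

\subsection{Key Challenges and Comparison between Proofs}

The main difficulty is to resolve contention in logarithmic time when
many distant transmitters can add up to a busy channel. The proof
in~\cite{PV} builds, in each length class, a \emph{ruling}: a separated
set of senders that lies close to every candidate. This requires
progress in every neighborhood. It is established by an induction on
local density, with distant interference summed over concentric rings.
The two bounds for adaptive power also rely on the dominating set
protocol of~\cite{SRS}, whose analysis is imported.

A constant approximation needs less, because it may overlook half of an
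optimal solution. We exploit this by counting. An optimal link that is
neither selected nor blocked by the selected links must be blocked by
bidders in about half of its rounds. A set of bidders can block only a
proportional number of optimal links. Finally, there are few bids,
because a link that finds the channel idle and has bidding probability
$p$ is selected with probability $p$, so selections pay for all
increases in the probabilities. Together these facts leave few optimal
links overlooked. We never estimate the contention in a neighborhood, or
the chance that a given link finds the channel idle.

We do not construct a ruling, so the auxiliary results of~\cite{PV}
about rulings are neither used nor reproved. Our algorithm and our
approximation constant differ from theirs.

\subsection{Organization}

Section~\ref{sec:related} credits earlier work and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:algorithm}
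gives the algorithm in terms of a sensing primitive, which
Section~\ref{sec:impl} implements. The Appendix contains the proofs for
Section~\ref{sec:algorithm}.

%=====================================================================
\section{Related Work}\label{sec:related}

Centralized constant-factor algorithms for uniform power appear
in~\cite{GHWW,HW,WJY}. They scan the links from short to long.
Halld\'orsson and Mitra~\cite{HM} handle general metrics by following
the scan with a pruning step, which keeps half of the links by an
averaging argument. Lemma~\ref{lem:correct} is their argument, applied
to distances between senders. Lemma~\ref{lem:block} shortens the
nearest-neighbor assignment in Lemma A.3 of~\cite{PV}, which is
attributed there to techniques of~\cite{HW,WJY}.

Dinitz~\cite{Din} and \'Asgeirsson and Mitra~\cite{AM} study distributed
no-regret algorithms. The latter obtain, in any metric space, a constant
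approximation on average over polynomially many rounds. Our count has
the same outline as theirs: attempts are compared with successes, and an
optimal link that seldom transmits must often be blocked. Here the count
has to yield one fixed set after logarithmically many rounds per class.

The halving and doubling rule was used by Scott, Jeavons and
Xu~\cite{SJX} to find maximal independent sets in graphs with beeps; see
also Ghaffari~\cite{Gha}. The analysis in~\cite{SJX} follows the total
probability in each neighborhood and compares the numbers of halvings
and doublings. It also shows that a node beeps $O(1)$ times in
expectation, which is the closest precursor of Lemma~\ref{lem:bids} that
we know. Halld\'orsson, Tonoyan, Wang and Yu~\cite{HTWY}, building
on~\cite{SRS}, analyze this kind of rule under cumulative interference
and apply it to broadcasting. They prove that local contention is
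usually bounded, assuming a metric of bounded growth. A later
logarithmic-time ruling algorithm~\cite{HWY} again starts from the
protocol of~\cite{SRS}. Our treatment of half duplex radios uses the
random alternation of sending and listening found in~\cite{Afek,PV}.

None of these results is assumed in the proofs below.

%=====================================================================
\section{Preliminaries and Definitions}\label{sec:model}

\begin{table}[htbp]
\centering
\caption{Notation.}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l||c|l|}\hline
$L$ & set of $m$ links & $x(l),r(l)$ & sender, receiver\\ \hline
$L_i$ & $i$th length class & $d(l)$ & length of $l$\\ \hline
$g(L)$ & number of classes & $X(T)$ & senders of $T$\\ \hline
$\OPT$ & an optimal solution & $\omega(l)$ & sensing radius\\ \hline
$M$ & size of $\OPT$ & $I(T,l)$ & load of $T$ on $l$\\ \hline
\end{tabular}
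\end{table}

Nodes are points of a metric space with distance $d$. A link $l$ has a
sender $x(l)$, a receiver $r(l)$ and a length $d(l)=d(x(l),r(l))>0$. For
$T\subseteq L$, the set of senders of $T$ is $X(T)$. We assume $m\ge2$.
Logarithms have base $2$, and a positive number divided by $0$ is
$\infty$.

All lengths lie between known bounds $d_{\min}$ and $d_{\max}$. Put
$d_i=2^id_{\min}$. The \emph{length classes} are
\[
L_i=\{l\in L: d_i/2\le d(l)<d_i\},\qquad 1\le i\le g(L),
\]
where $g(L)=\lfloor\log(d_{\max}/d_{\min})\rfloor+1$. Up to rounding,
this is the link diversity of~\cite{PV}.

\smallskip\noindent\textbf{Wireless Interference}.
Fix constants $\alpha>0$, $\beta\ge1$ and $\phi>0$, a noise level
$N\ge0$ and a power $P>0$. As in~\cite{PV}, every link has a margin over
the noise:
\begin{equation}\label{eq:margin}
\frac{P}{d(l)^\alpha}\ge(1+\phi)\beta N .
\end{equation}
A set $T\subseteq L$ is \emph{independent} if every $l\in T$ satisfies
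\begin{equation}\label{eq:sinr}
N+\sum_{k\in T\setminus\{l\}}\frac{P}{d(x(k),r(l))^\alpha}
\le\frac{P}{\beta\, d(l)^\alpha}.
\end{equation}

\smallskip\noindent\textbf{The Scheduling Problem}.
Fix a largest independent set $\OPT$ and let $M=|\OPT|$.
By~\eqref{eq:margin}, $M\ge1$. A $C$-approximation is an independent set
of size at least $M/C$. Each sender must learn which of its links belong
to the set.

\smallskip\noindent\textbf{Distributed Computing Model}.
Time consists of synchronized slots. Nodes have private random bits and
know the model parameters. Each sender knows the classes of its links.
From their common polynomial estimate of $m$, the nodes obtain a common
integer $b=O(\log m)$ with $2^b\ge m$.

Suppose a node $v$ listens while a set $W$ of other nodes transmits at
power $P$. Then $v$ learns whether the sensed power
$N+\sum_{w\in W}P/d(w,v)^\alpha$ is at least a threshold of its choice.
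A \emph{full duplex} node can listen while it transmits, with its own
signal excluded. A \emph{half duplex} node cannot. With \emph{adaptive
power}, nodes may also use levels other than $P$ while computing the
schedule; we never use this option.

%=====================================================================
\section{Distributed Algorithm: Overview}\label{sec:algorithm}

\subsection{Additional Definitions}

We use two constants,
\[
\gamma=2\Big(\frac{16\beta(1+\phi)}{\phi}\Big)^{1/\alpha},
\qquad
K=\Big\lfloor\frac{2(6\gamma)^\alpha}{\beta}\Big\rfloor+1 .
\]

\noindent\textbf{Load}.
For $l\in L_i$ let $\omega(l)=\gamma d_i$, so that
\begin{equation}\label{eq:radius}
\gamma d(l)\le\omega(l)\le2\gamma d(l).
\end{equation}
The \emph{load} of a set $T\subseteq L$ on $l$ is
\[
I(T,l)=\sum_{v\in X(T\setminus\{l\})}
\Big(\frac{\omega(l)}{d(v,x(l))}\Big)^\alpha .
\]
This is the power that the sender of $l$ receives from the rest of $T$,
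in units of $P/\omega(l)^\alpha$. It is infinite if another link of $T$
has the same sender as $l$. The load is monotone in $T$, and
$I(T\cup T',l)\le I(T,l)+I(T',l)$.

\smallskip\noindent\textbf{Probe}.
Let $\theta>0$, and suppose each link knows whether it is in $T$. The
operation $\Probe(T,\theta)$ gives each querying link $l$ an answer,
\emph{idle} or \emph{busy}, subject to three rules.
\begin{itemize}
\item[(P1)] If $I(T,l)<\theta$, then $l$ is idle.
\item[(P2)] If $I(T,l)\ge2\theta$, then $l$ is busy.
\item[(P3)] The answer to $l$ is a function of $T\setminus\{l\}$ and of
random bits drawn afresh for this probe.
\end{itemize}
With full duplex radios, a probe is one slot in which the senders of $T$
transmit and each querying link tests whether $I(T,l)\ge\theta$. The gap
between (P1) and (P2) is there for half duplex radios.

\subsection{Description of the Distributed Algorithm}

\begin{algorithm}[t]
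\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{links $L$, integer $s\ge1$}
\Output{schedule $S^*$}
$S\gets\emptyset$;\quad $\tau\gets b+40Ks$\;
$p(l)\gets2^{-b}$ for every $l\in L$\;
\For{phase $i=1,\dots,g(L)$}{
  \For{$\tau$ rounds}{
    each $l\in L_i\setminus S$ bids independently with probability
    $p(l)$; let $B$ be the set of bidders\;
    $\Probe(S\cup B,1)$, queried by $L_i\setminus S$\;
    \ForEach{$l\in L_i\setminus S$, in parallel,}{
      \uIf{$l$ is busy}{$p(l)\gets p(l)/2$\;}
      \uElseIf{$l\in B$}{$l$ joins $S$\;}
      \Else{$p(l)\gets2p(l)$\;}
    }
  }
}
$\Probe(S,8)$, queried by $S$\;
\Return $S^*=\{l\in S: l\text{ is idle}\}$\;
\caption{Link Scheduling by Backoff}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} treats the classes from short to long, and a
last probe prunes the selected set $S$. Each sender acts for its own
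links. Note that $p(l)$ never exceeds $1$: it is a power of two, and it
doubles only when $l$ has not bid, which requires $p(l)<1$.

The following two statements hold for any probes that obey (P1)--(P3).
From now on, $S$ denotes the selected set at the end of the execution.

\begin{lemma}[Correctness]\label{lem:correct}
In every execution, $S^*$ is independent and $|S^*|\ge|S|/2$. In
particular, $|S|\le2M$.
\end{lemma}

\begin{theorem}[Approximation Ratio]\label{thm:ratio}
With probability at least $1-9\cdot2^{-s}$, we have $M\le4(K+1)|S^*|$.
\end{theorem}

The lemma is proved in Appendix~\ref{app:correct} and the theorem in
Appendix~\ref{app:ratio}.

%=====================================================================
\section{Distributed Implementation with One Power Level}
\label{sec:impl}

\begin{theorem}[Performance]\label{thm:main}
Fix an integer $c\ge1$. In the model of Section~\ref{sec:model},
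Algorithm~\ref{alg:main} can be implemented with the single power level
$P$ so that:
\begin{enumerate}
\item with full duplex radios it takes $O(g(L)\log m)$ slots, and its
output is always independent;
\item with half duplex radios it takes $O(g(L)\log^2m)$ slots;
\item in either case, with probability at least $1-m^{-c}$, its output
is an independent set of size at least $M/(4(K+1))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $s=cb+5$. Then $\tau=O(\log m)$, and the failure probability in
Theorem~\ref{thm:ratio} is at most $m^{-c}/2$. It remains to implement
the $g(L)\tau+1$ probes.

Consider a query of $\Probe(T,\theta)$ by $l$. If another link of $T$
has the sender $x(l)$, this node knows that the load is infinite and
answers busy. Otherwise it listens, as described next, with the
threshold $N+\theta P/\omega(l)^\alpha$. A node needs only one threshold
at a time, since the queries of a round come from one class and the
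links of $S$ have distinct senders.

\smallskip\noindent\textbf{Full Duplex Communication}.
The nodes of $X(T)$ transmit for one slot, and $l$ is busy if its
threshold is reached. This happens exactly when $I(T,l)\ge\theta$. So
(P1)--(P3) hold, and Lemma~\ref{lem:correct} and Theorem~\ref{thm:ratio}
apply.

\smallskip\noindent\textbf{Half Duplex Communication}.
A probe lasts $q$ slots, in each of which every sender tosses a fair
coin. On heads it transmits if it is in $X(T)$, and does nothing
otherwise. On tails it listens. The link $l$ is busy if its threshold is
reached in some slot in which $x(l)$ listens. Rule (P1) holds because
$x(l)$ hears only a part of the load. Rule (P3) holds because neither
the slots in which $x(l)$ listens nor what it hears depends on whether
$l\in T$.

For (P2), suppose $2\theta\le I(T,l)<\infty$. In any slot, the coins
split $X(T\setminus\{l\})$ into two parts, at least one of which carries
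load $\theta$ or more. By symmetry, the heads part does so with
probability at least $1/2$. Independently, $x(l)$ listens with
probability $1/2$. Hence a query violates (P2) with probability at most
$(3/4)^q$.

For the analysis, \emph{correct} every answer that violates (P2) to
busy. Since $I(T,l)$ depends only on $T\setminus\{l\}$, corrected probes
obey all three rules, and Lemma~\ref{lem:correct} and
Theorem~\ref{thm:ratio} apply to the corrected execution. With the same
random bits, the real execution is identical to it unless a correction
occurs. Each link makes at most $\tau+1$ queries, so this has
probability at most $2^b(\tau+1)(3/4)^q$. A choice of $q=O(\log m)$
makes this at most $2^{-cb}/2\le m^{-c}/2$. Adding the two failure
probabilities completes the proof.
\end{proof}

Radios with adaptive power can run the same implementation, so all four
rows of Table~\ref{tab:bounds} follow. As in~\cite{PV}, the decisions
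are made by the senders. When $S^*$ is independent, its senders can
notify their receivers in one further slot.

%=====================================================================
\section{Conclusion}

Backoff within each length class, followed by one pruning step, gives
the four bounds of~\cite{PV} at a fixed power. The proof is short
because it counts bids over the whole network and asks for no progress
at any particular node. The order of the classes matters only in
Lemma~\ref{lem:correct}. We do not know whether the resulting factor
$g(L)$ can be removed by an equally simple argument.

%=====================================================================
\appendices
\section{Appendix to Section~\ref{sec:algorithm}}

\subsection{Proof of Lemma~\ref{lem:correct}}\label{app:correct}

\emph{Size.} For distinct $k,l\in S$, put
$a(k,l)=(\omega(l)/d(x(k),x(l)))^\alpha$, and write $k\preceq l$ if $k$
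joined $S$ in the same round as $l$ or earlier. When $l$ joined, it was
idle, and every $k\preceq l$ was in the probed set. By (P2), the load on
$l$ was less than $2$. So the links of $S$ have distinct senders, and
$\sum_{k:\,k\preceq l}a(k,l)<2$ for each $l\in S$.

If $k\preceq l$, then $\omega(k)\le\omega(l)$ by the order of the
phases, and hence $a(l,k)\le a(k,l)$. Any two links of $S$ are
comparable, so
\[
\sum_{l\in S}I(S,l)\le\sum_{(k,l):\,k\preceq l}\big(a(k,l)+a(l,k)\big)
\le4|S| .
\]
Thus at least half of the links of $S$ have $I(S,l)<8$. By (P1), they
belong to $S^*$.

\emph{Independence.} Let $l\in S^*$. By (P2), $I(S,l)<16$. Every other
$k\in S$ therefore has $d(x(k),x(l))\ge16^{-1/\alpha}\omega(l)\ge2d(l)$,
and the triangle inequality gives $d(x(k),r(l))\ge d(x(k),x(l))/2$.
By~\eqref{eq:radius} and the choice of $\gamma$, the interference at
$r(l)$ is at most
\[
\frac{2^\alpha P}{\omega(l)^\alpha}\,I(S,l)
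\le\frac{16\cdot2^\alpha P}{\gamma^\alpha d(l)^\alpha}
=\frac{\phi}{1+\phi}\cdot\frac{P}{\beta\,d(l)^\alpha}.
\]
By~\eqref{eq:margin}, the noise is at most
$\frac1{1+\phi}\cdot\frac{P}{\beta d(l)^\alpha}$. The sum of these two
bounds gives~\eqref{eq:sinr}. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

Say that $T$ \emph{blocks} $l$ if $I(T,l)\ge1/2$. We first bound the
number of optimal links that a set can block, and then the number of
bids.

\begin{lemma}[Blocking]\label{lem:block}
A set $T\subseteq L$ blocks at most $K|T|$ links of $\OPT$.
\end{lemma}

\begin{proof}
Suppose it blocks more. Let the nodes $v\in X(T)$ take turns. Among the
blocked links of $\OPT$ not yet claimed, $v$ claims the $K$ whose senders
are nearest to $v$. Some blocked link $l\in\OPT$ is never claimed. Put
$D_v=d(v,x(l))$. If $v$ claimed $k$, then $d(x(k),v)\le D_v$, and so
\[
d(x(k),r(l))\le2D_v+d(l)\le3\max\{D_v,d(l)\}.
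\]
Apply~\eqref{eq:sinr} to $l$ in $\OPT$, keeping only the terms of the
claimed links. Using~\eqref{eq:radius} in the second step, we get
\begin{align*}
\frac1\beta
&\ge\frac{K}{3^\alpha}\sum_{v\in X(T)}
   \min\Big\{1,\Big(\frac{d(l)}{D_v}\Big)^\alpha\Big\}\\
&\ge\frac{K}{3^\alpha}\min\Big\{1,\frac{I(T,l)}{(2\gamma)^\alpha}\Big\}
\ \ge\ \frac{K}{2(6\gamma)^\alpha}.
\end{align*}
This contradicts the choice of $K$.
\end{proof}

Number the rounds of all phases consecutively, and let $B_t$ be the set
of bidders in round $t$. Define
\[
y_t=\min\{1,|B_t|/M\},\qquad Y=\sum_t y_t .
\]

\begin{lemma}[Few Bids]\label{lem:bids}
$\E\big[2^{Y/10}\big]\le9$.
\end{lemma}

\begin{proof}
Regard $p(l)$ as $0$ once $l$ has joined $S$ or its phase has ended. Let
$\Phi_t$ be the value of $\sum_{l\in L}p(l)$ after round $t$, and let
$S_t$ be the selected set at that time. Our potential is
\[
R_t=2\Phi_t+7M-3|S_t| .
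\]
Since $\Phi_0\le1\le M$, we have $R_0\le9M$. Lemma~\ref{lem:correct}
gives $|S_t|\le2M$, so $R_t\ge M$ always.

Let round $t$ belong to phase $i$, and condition on all earlier rounds.
Let $p(l)$ denote the values at the start of round $t$. Let $\mu$ be
their sum over $L_i\setminus S_{t-1}$, so that $\E|B_t|=\mu$. Let $\nu$
be the part of this sum that comes from the links that turn out to be
idle. Idle links at most double their probabilities and busy links at
least halve them, so
\[
2(\Phi_t-\Phi_{t-1})\le2\nu-(\mu-\nu)=3\nu-\mu .
\]
By (P3), whether $l$ is idle is independent of whether $l$ bids. Hence
$l$ joins with probability $p(l)\Pr[l\text{ is idle}]$. Summing over $l$
gives $\E|S_t|-|S_{t-1}|=\E\nu$, and therefore
\begin{equation}\label{eq:drift}
\E R_t\le R_{t-1}-\mu .
\end{equation}
The later classes contribute at most $1$ to $\Phi_t$, so
$\Phi_t\le2\mu+1$ and $R_t\le4\mu+9M$. Since $y_t\le1$ and
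$My_t\le|B_t|$,
\begin{equation}\label{eq:cost}
\E[y_tR_t]\le4\mu+9\,\E|B_t|=13\mu .
\end{equation}
Together, \eqref{eq:drift} and~\eqref{eq:cost} give
$\E[(1+y_t/13)R_t]\le R_{t-1}$.

Now remove the conditioning. We have shown that the expectation of
$R_t\prod_{j\le t}(1+y_j/13)$ does not increase with $t$. At the last
round this yields
\[
M\cdot\E\prod_t(1+y_t/13)\le R_0\le9M .
\]
Finally, $2^{y/10}\le1+y/13$ for $0\le y\le1$, because the left side is
convex and the inequality holds at both endpoints.
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:bids} and Markov's
inequality, $Y\le10s$ with probability at least $1-9\cdot2^{-s}$. Assume
that this event occurs. Let $F$ be the set of links of $\OPT$ that are
neither in $S$ nor blocked by $S$. We count the pairs $(l,t)$ such that
$l\in F$ and $B_t$ blocks $l$.

Fix $l\in F$. In each of the $\tau$ rounds of its phase, the algorithm
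halves $p(l)$ if $l$ is busy and doubles it otherwise. As $p(l)$ starts
at $2^{-b}$ and never exceeds $1$, the link is busy in at least
$(\tau-b)/2=20Ks$ rounds. In each such round $t$, rule (P1) gives
\[
1\le I(S_{t-1}\cup B_t,l)\le I(S,l)+I(B_t,l).
\]
Since $I(S,l)<1/2$, the set $B_t$ blocks $l$. So there are at least
$20Ks|F|$ pairs.

By Lemma~\ref{lem:block}, round $t$ contributes at most
$\min\{K|B_t|,M\}\le KMy_t$ pairs. Hence
\[
20Ks\,|F|\le KMY\le10KMs ,
\]
that is, $|F|\le M/2$. Each of the other links of $\OPT$ is in $S$ or is
blocked by $S$. By Lemmas~\ref{lem:block} and~\ref{lem:correct},
\[
M/2\le|S|+K|S|\le2(K+1)|S^*| ,
\]
which proves Theorem~\ref{thm:ratio}. \qed

\end{document}
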